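# Higher-Order Global Minimax Risk near Nonidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic-loss estimation near a submodel on which a nuisance parameter is unidentified. If that parameter first enters the likelihood at order $k\ge2$, the global minimax risk is known up to $o(n^{-1/k})$. For smooth models with a nondegenerate hardest profile, we determine it up to $o(n^{-1+(r-1)/k})$, where $r<k$ is the order at which departures from the submodel are identified. For $r=1$ the error is $o(n^{-1})$. The risk is the sum of a two-point Hellinger benchmark, which has a complete asymptotic expansion, and an explicit cost of estimating the profile coordinates. This cost is zero below a threshold depending only on $k$ and positive above it. One estimator attains the expansion uniformly. No efficient feature or calibration procedure is assumed. For logistic errors-in-variables regression we obtain five terms, from $n^{-1/5}$ to $n^{-1}$. For a replicated-network model we obtain all terms from $n^{-1/6}$ to $n^{-2/3}$.

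## 1. Introduction

Near nonidentification, minimax risks decrease slowly, and so do the relative errors of their first-order approximations. In the logistic example of Yang and Wu [13], a computed lower bound still exceeds the first-order risk by 20% at $n=10^9$. We determine the terms that follow the leading constant.

Let $\{P_\xi:\xi\in\Xi\}$ be a model with real target $\tau$. For $n$ independent observations, put
$$\mathcal R_n=\inf_{\hat\tau}\sup_{\xi\in\Xi}\mathbb E_\xi\{\hat\tau-\tau(\xi)\}^2 .$$
Near the null submodel, write $\xi=\xi(c,v,\lambda)$ with $\lambda\in\Lambda(c)=[\ell(c),u(c)]$. The coordinate $c$ is regular. The scores for $v$ and $\lambda$ vanish like $v^{r-1}$ and $v^k$, and $\tau=v\beta(c)\lambda+O(v^2)$. Theorem 4.1 of [13] states that
$$\mathcal R_n=\mathsf C_kn^{-1/k}+o(n^{-1/k}),$$
provided that an efficient feature, a calibration procedure and a recovery procedure with suitable properties are available.

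Our benchmark is
$$\mathcal G_n=\frac14\sup_{\xi,\xi'\in\Xi}\{\tau(\xi)-\tau(\xi')\}^2\,m\{nh^2(P_\xi,P_{\xi'})\},\qquad m(q)=\mathbb E\operatorname{sech}^2(q+\sqrt q\,N),$$
where $h$ is Hellinger distance and $N$ is standard normal. We prove
$$\mathcal R_n=\mathcal G_n+\{\kappa+o(1)\}\,n^{-1+(r-1)/k},$$
and we show that $\mathcal G_n$ has an expansion to all orders in powers of $n^{-1/(2k)}$. This determines $2(k-r)$ coefficients beyond $\mathsf C_k$.

The constant $\kappa$ is explicit. It is positive exactly when the ratio $|u+\ell|/(u-\ell)$ on the hardest profile exceeds a universal threshold. Above the threshold, a least favorable prior must also spread $v$ on the scale at which $v$ can be estimated.

Both models of [13] satisfy our conditions. In the logistic example above, the first relative correction is about $11.83\,n^{-1/5}$, which accounts for most of the reported discrepancy. In the network model the first correction is negative.

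### 1.1. Relation to existing work

The profile coordinates, the leading constant and the two examples are due to Yang and Wu [13]. Their supplement also uses a plug-in two-point likelihood rule and the Bayes decomposition behind (4) below, as numerical tools without an attainment claim. Our estimator starts from such a rule and adds an optimized pairing, shrinkage and a risk-equalizing offset. The two sets of hypotheses are not nested. We require more smoothness and a nondegenerate maximum, and we dispense with their conditions (E) and (C).

Hellinger and related moduli determine minimax rates in many functional problems [3, 9]. Inverse inequalities give rates in singular mixture and selection models [6, 11]. Two-point bounds usually lose a constant factor [12]. Here a two-point quantity gives the risk to a higher order, and we compute its error.

Casella and Strawderman [2] proved that endpoint priors are least favorable for a normal mean in a short interval. We reprove part of their result, also by counting sign changes, because we need a strict form. Second-order minimax theory for regular models goes back to Levit [7] and Bickel [1]. Matching linear shrinkage with a Gaussian prior follows Pinsker [8]. The derivative formulas for $m$ are instances of those in [5], and Lemma S2 is an elementary case of the expansions in [4].

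### 1.2. Paper outline and notation

Section 2 states the conditions and an inverse bound. Section 3 treats critical pairs, and Section 4 gives the main theorem and the estimator. Sections 5–7 contain the examples and a numerical comparison, and Section 8 discusses scope. Proofs are in the Supplement.

**Notation.** We write $h^2=\int(\sqrt p-\sqrt{p'})^2d\mu$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ under the sampling law $P$. Smooth means $C^\infty$. The relation $X=O_*(a_n)$ means that $X/a_n$ is bounded in every $L^j$, $j<\infty$, uniformly over the parameters considered. Throughout,
$$t=n^{-1/(2k)},\qquad \epsilon=t^{k-r},\qquad\text{so that}\quad n^{-1/2}=t^k\le t\epsilon,\quad \epsilon\le t .$$

## 2. Identification orders and inverse bounds

### 2.1. Basic conditions

Let $\Xi$ be a compact metric space, let $\xi\mapsto P_\xi$ be $h$-continuous, and let $\tau$ be bounded and Borel. Let $\mathcal C$ be a nondegenerate compact interval. Let $\ell\le u$ be Lipschitz on $\mathcal C$, with $L=u-\ell\not\equiv0$. For a continuous $v_\circ:\Xi\to\mathbb R$, suppose that $\{|v_\circ|\le v_0\}$ is parametrized homeomorphically by $\xi(c,v,\lambda)$, where $c\in\mathcal C$, $\lambda\in\Lambda(c)$ and $v=v_\circ\in[-v_0,v_0]$.

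**(S) Smoothness.** For $|v|\le v_0$, the laws and the target extend to a neighborhood of the feasible set of $(c,\lambda)$. There the laws have positive densities $p$, and $\tau$ and $\log p(o)$ are smooth. For some function $\Omega(o)\ge1$, each derivative of $\log p$ of positive order is bounded by a constant times a power of $\Omega$, and $\int\Omega^j\sup p\,d\mu<\infty$ for all $j$.

**(J) Identification orders.** For integers $1\le r<k$ with $r$ odd, and functions $U,V,S$ that are smooth in the parameter,
$$\partial_c\log p=U,\qquad \partial_v\log p=v^{r-1}V,\qquad \partial_\lambda\log p=v^kS .$$
Their values $U_c,V_c,S_c$ at $v=0$ do not depend on $\lambda$ and are linearly independent in $L^2(P_{c,0})$. Also $\tau=v\beta(c)\lambda+O(v^2)$ with $\beta(c)\ne0$.

**(G) Behavior away from the null.** The equality $P_\xi=P_{c,0}$ holds only if $\xi=\xi(c,0,\lambda)$ for some $\lambda$. For every $\delta>0$, the minimax risk over $\{|v_\circ|\ge\delta\}$ is $o(n^{-1/k})$.

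Let $S_c^*$ be the residual of $S_c$ after projection on $U_c,V_c$ in $L^2(P_{c,0})$. Let $V_c^*=V_c-\gamma(c)U_c$ be the residual of $V_c$ after projection on $U_c$. Define
$$I(c)=P_{c,0}S_c^{*2},\qquad J(c)=P_{c,0}V_c^{*2},\qquad F(c)=\beta(c)^2I(c)^{-1/k}L(c)^{2-2/k}.$$
When $S_c$ is orthogonal to $U_c$ and $V_c$, as in both examples, $I(c)$ is the information coefficient of [13]. Otherwise it is smaller.

### 2.2. A preliminary estimator

The three scores suggest measuring separation by
$$d(\xi,\xi')=|c-c'|+|v^r-v'^r|+|v|^k|\lambda-\lambda'|.$$

**Proposition 2.1 (Inverse bound).** *Under (S), (J) and (G), there are $\delta_0>0$ and an estimator $\tilde\xi$ with values in $\Xi_{\rm in}=\{|v_\circ|\le\delta_0\}$ such that, on $\Xi_{\rm in}$,*
$$d(\xi,\xi')\le Ch(P_\xi,P_{\xi'}),\qquad d(\xi,\tilde\xi)=O_*(t^k).$$
*If $v=tx$, $v'=tx'$ and $d(\xi,\xi')=t^kD$, then $|x-x'|\le2(\epsilon D)^{1/r}$ and*
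$$t^{-1}|\tau(\xi)-\tau(\xi')|\le C\{\epsilon D+(\epsilon D)^{1/r}+\min(|x|,D|x|^{1-k})\}.\tag{1}$$

Thus the hard parameters have $|v|\asymp t$. There $x=v/t$ can be estimated with error of order $\epsilon$.

## 3. Critical pairs and local Gaussian risks

### 3.1. The Gaussian envelope

Let $R_G(z)$ be the minimax risk for a unit-variance normal mean in $[0,z]$. The universal constant of [13] is $K_k=\sup_{z>0}z^{-2+2/k}R_G(z)$. It always comes from a two-point prior.

**Proposition 3.1 (Two-point form of the envelope).** *For $k\ge2$, the function $q^{1/k}m(q)$ has a unique maximizer $q_k$. The maximum is nondegenerate, $q_k<1$, and*
$$K_k=4^{-1+1/k}q_k^{1/k}m(q_k).$$
*There are rules $\mathsf d_q(w)\in[-1,1]$, continuous in $(q,w)$, whose risks $\varrho_q(y)=\mathbb E\{\mathsf d_q(y+N/\sqrt q)-y\}^2$ satisfy*
$$q^{1/k}\max_{|y|\le1}\varrho_q(y)<q_k^{1/k}m(q_k),\qquad q\ne q_k .$$
*For $q\le1$ the rule is $\tanh(qw)$. Its risk is even, $\varrho_q(y)<\varrho_q(1)=m(q)$ for $|y|<1$, and $\varrho_q'(1)>0$.*

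### 3.2. Two-point risks in the original experiment

A *critical pair* is indexed by $\zeta=(c,x,\eta_1,\eta_2,\lambda_-,\lambda_+)$, with $x\ne0$ and $\lambda_-\le\lambda_+$:
$$\xi_\pm=\xi(c_\pm,tx_\pm,\lambda_\pm),\qquad c_\pm=c\pm t^k\eta_1,\qquad x_\pm=x\pm\epsilon\eta_2 .\tag{2}$$
Write $P_\pm$, $p_\pm$ and $\tau_\pm$ for the laws, densities and targets. Set
$$Y=\frac12\sum_{i=1}^n\log\frac{p_+}{p_-}(O_i),\qquad A=\frac{\tau_+-\tau_-}{2t},\qquad Q=nh^2(P_+,P_-),\qquad G=A^2m(Q).$$
Under equal prior weights, the posterior mean of $\tau/t$ is
$$\delta=\frac{\tau_++\tau_-}{2t}+A\tanh Y .$$
Let $\bar{\mathbb E}$ denote expectation under $(P_+^{\otimes n}+P_-^{\otimes n})/2$.

**Proposition 3.2 (Risk at a critical pair).** *Under (S) and (J), $A$, $Q$ and $G$ are smooth in $(\zeta,t)$, including at $t=0$. At $t=0$, $Q$ is quadratic in $\eta$ with positive definite Hessian, and*
$$A=\tfrac12\beta(c)x(\lambda_+-\lambda_-),\qquad \min_\eta Q=\tfrac14I(c)x^{2k}(\lambda_+-\lambda_-)^2 .\tag{3}$$
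*For a bounded statistic $T$, put $\Delta=T-\delta$ and $R_\pm=\mathbb E_\pm(T-\tau_\pm/t)^2$. Uniformly in $T$ and over compact sets of $\zeta$,*
$$\tfrac12(R_++R_-)=G+\bar{\mathbb E}\Delta^2+O(t^{2k}),\tag{4}$$
$$R_+-R_-=-4A\,\bar{\mathbb E}(\Delta\operatorname{sech}^2Y)+2\bar{\mathbb E}(\Delta^2\tanh Y)+O(t^k).\tag{5}$$

## 4. Higher-order global risk and uniform attainment

### 4.1. The main theorem

The last condition allows the hardest profile to be an interior point, a boundary point or a corner. All three occur in the examples.

**(M) Nondegenerate hardest profile.** The function $F$ has a unique maximizer $c_*$, and one of the following holds.

1. The endpoints $\ell,u$ extend smoothly near $c_*$, and $F'(c_*)\ne0$ or $F''(c_*)<0$.
2. The point $c_*$ is interior, and near it $u=\min(u_1,u_2)$ and $\ell=\max(\ell_1,\ell_2)$. The two smooth functions in each pair agree at $c_*$, and either are identical or have different slopes there. Each function $F_{ij}$, obtained by putting $L=u_i-\ell_j$ in $F$, has $F_{ij}'(c_*)\ne0$.

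In case 2, and when $c_*$ is an endpoint of $\mathcal C$, we also assume $\gamma(c_*)=0$.

Evaluate $\beta,\ell,u,L,I,J$ at $c_*$, put $q=q_k$, and define
$$x_*=\Big(\frac{4q}{IL^2}\Big)^{1/(2k)},\qquad \rho=\frac{u+\ell}{u-\ell},\qquad H=2(k+1)m(q)-2k^2q^2m''(q),$$
$$B=H+(1+\rho^2)\{1-kqm(q)\}-(k-1)m(q),\qquad \kappa=\frac{\beta^2L^2}{4Jx_*^{2r-2}}\big(\sqrt B-\sqrt H\big)_+^2 .$$
Lemma S1 shows that $B$, $H$ and $1-kqm(q)$ are positive.

**Theorem 4.1 (Higher-order global minimax risk).** *Assume (S), (J) and (G).*

*(a) Both $n^{1/k}\mathcal R_n$ and $n^{1/k}\mathcal G_n$ converge to $\mathsf C_k=K_k\max_{\mathcal C}F$.*

*If (M) also holds, then the following are true.*

*(b) The global minimax risk satisfies*
$$\mathcal R_n=\mathcal G_n+\{\kappa+o(1)\}\,n^{-1+(r-1)/k}.$$

*(c) If $B<H$, then $\mathcal R_n=\mathcal G_n+O(n^{-1+(r-2)/k})$.*

*(d) There are constants $g_0=\mathsf C_k,g_1,g_2,\ldots$ such that, for every $j_0$,*
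$$\mathcal G_n=n^{-1/k}\Big\{\sum_{j<j_0}g_jn^{-j/(2k)}+O(n^{-j_0/(2k)})\Big\}.$$

*The estimator of Section 4.2, tuned as in the proof, attains (b) and (c).*

In particular, $\kappa>0$ if and only if
$$1+\rho^2>\frac{(k-1)m(q_k)}{1-kq_km(q_k)}.\tag{6}$$
If the inequality is strictly reversed and $r=1$, then $\mathcal R_n/\mathcal G_n=1+O(1/n)$.

### 4.2. An attaining estimator

The estimator uses every observation at every stage. Fix one of the two points $s_*=(c_*,\pm x_*)$. Near $c_*$, enlarge $\Lambda(c)$ to the interval with smooth endpoints $\lambda_\pm(c)$ given by Lemma S4. No enlargement is needed at a smooth interior maximum.

For $s=(c,x)$ near $s_*$, take $\lambda_\pm=\lambda_\pm(c_\pm)$ in (2) and choose $\eta$ to maximize $G$. This defines a pair $\xi_\pm(s)$, with associated $P_{\pm,s}$, $Y_s$, $\delta_s$ and $G(s)$. Put
$$z(s)=x-\operatorname*{arg\,max}_{x'}G(c,x').$$
With $\psi=(U_{c_*},V^*_{c_*})$, let $\hat s$ be the solution near $s_*$ of
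$$\tfrac12(P_{+,s}+P_{-,s})\psi=\mathbb P_n\psi ,\tag{7}$$
and set $\hat s=s_*$ if there is none.

The sensitivity of $\delta_s$ to $x$ is described by
$$\chi_s(y)=\tfrac12\beta(c)L_s\{\rho_s+\tanh y+(ky-\rho_s\nu_s)\operatorname{sech}^2y\},$$
where
$$L_s=\lambda_+(c)-\lambda_-(c),\quad \rho_s=\frac{\lambda_+(c)+\lambda_-(c)}{L_s},\quad q_s=\frac{I(c)L_s^2x^{2k}}4,\quad \nu_s=-\frac{m(q_s)}{m'(q_s)} .$$
The local estimator is $tT$, with
$$T=\delta_{\hat s}-a\,z(\hat s)\chi_{\hat s}(Y_{\hat s})+b(\hat s,t).\tag{8}$$
The second term shrinks toward the hardest pair. We take $a=1$ if $B<H$, and otherwise let $a$ increase slowly to $\sqrt{H/B}$. The offset $b$ is a polynomial in $t$, defined recursively in Section S5.2, that equalizes the risks at $\xi_+(s)$ and $\xi_-(s)$. Away from the two points $s_*$, continuous weights pass to a first-order estimator.

## 5. The fifth-order logistic model

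Observe a sign $R$ and $Z=X+W$, where $X\sim N(0,a)$ and $W\sim N(0,e)$ are independent and $\mathbb P(R=1\mid X,W)=\operatorname{expit}(\theta X)$. The target is $\theta\in[-\theta_0,\theta_0]$. The unknown variances range over nondegenerate intervals $[a_-,a_+]$ and $[e_-,e_+]$ in $(0,\infty)$. The coordinates of [13] are
$$c=a+e,\qquad \lambda=c/a,\qquad v=2\,\mathbb E(RZ)/\sqrt c .$$

**Corollary 5.1 (Logistic risk to order $1/n$).** *All conditions of Theorem 4.1 hold with $k=5$, $r=1$, $\beta=c^{-1/2}$, $I=1/1536$, $J=1/4$ and $c_*=a_-+e_+$. Moreover,*
$$\mathcal R_n=\mathsf C_5n^{-1/5}+g_2n^{-2/5}+g_4n^{-3/5}+g_6n^{-4/5}+(g_8+\kappa)n^{-1}+o(n^{-1}),$$
*where*
$$g_2=\mathsf C_5x_*^2\Big\{\frac{4(\ell+u)}5-\frac7{20}\Big\},\qquad \kappa=\frac{L^2}{c_*}\big(\sqrt B-\sqrt H\big)_+^2 .$$
*If $B<H$, the remainder is $O(n^{-6/5})$.*

## 6. The sixth-order network model

Each observation is a graph on $M\ge5$ vertices. The latent labels $Z_i$ are independent and equal $1,-1,0$ with probabilities $1/(2\lambda)$, $1/(2\lambda)$, $1-1/\lambda$. Given the labels, edges are independent with probabilities $c+\lambda vZ_iZ_j$. Here $c\in\mathcal C\subset(0,1)$, $\lambda\in[\ell,u]$ with $1<\ell<u$, and $|v|\le v_{\max}$, with all edge probabilities in $(0,1)$. The target is $2\lambda v$.

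**Corollary 6.1 (Network risk to order $n^{-2/3}$).** *All conditions of Theorem 4.1 hold with $k=6$, $r=3$, $\beta=2$,*
$$I=15\tbinom M5\{c(1-c)\}^{-6},\qquad J=9\tbinom M3\{c(1-c)\}^{-3},$$
*and $c_*$ the point of $\mathcal C$ closest to $1/2$. Moreover,*
$$\mathcal R_n=n^{-1/6}\Big\{\mathsf C_6+\sum_{j=2}^6g_jn^{-j/12}\Big\}+\{\kappa+o(1)\}n^{-2/3},\qquad g_2=-\mathsf C_6x_*^2\,\frac{(\ell+u)^2+3(M-5)}{9c_*(1-c_*)} .$$

## 7. Numerical comparison

The values in this section are illustrations and are not used in any proof. The computations in [13] give $q_5\approx0.23361$, $m(q_5)\approx0.80715$, $q_6\approx0.19064$ and $m(q_6)\approx0.83772$. The threshold (6) is therefore $|\rho|\approx7.4$ for $k=5$ and $|\rho|\approx10.0$ for $k=6$.

Both regimes occur in the logistic model. With both variances in $[1,2]$ we have $\rho=3$, and with both in $[1,1.25]$ we have $\rho=9$.

For the range $[1,2]$, Corollary 5.1 gives $g_2/\mathsf C_5\approx11.826$. The table compares the two-term approximation with the normalized risks reported in [13, Section S8.2.4] for pairs near the hardest pair. Their first three entries are two-point Bayes risks. The last two are average endpoint risks of their likelihood rule.

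| $n$ | $10^8$ | $10^9$ | $10^{11}$ | $3\times10^{12}$ | $10^{13}$ |
|---|---|---|---|---|---|
| $1+11.826\,n^{-1/5}$ | 1.2971 | 1.1874 | 1.0746 | 1.0378 | 1.0297 |
| Reported in [13] | 1.3434 | 1.2059 | 1.0779 | 1.0388 | 1.0303 |

## 8. Discussion

Down to the order of the variance for estimating $v$, the global minimax problem reduces to a deterministic maximization over pairs of parameters. At that order, a prior gains by spreading $v$ if the posterior mean is sensitive enough to $v$, relative to the curvature of the two-point risk. The constants $B$ and $H$ measure these two effects.

We have kept the scalar coordinates and quadratic loss of [13]. Even values of $r$ and degenerate hardest profiles are not covered. For a vector-valued unidentified parameter, the hardest local prior need not have two support points, so a different benchmark would be needed.

---

# Supplement: proofs

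| Result | Proof |
|---|---|
| Proposition 2.1 | S1 |
| Propositions 3.1 and 3.2 | S2 |
| Theorem 4.1(a) | S3 |
| Theorem 4.1(d) | S4 |
| Theorem 4.1(b), (c) | S5 |
| Corollaries 5.1 and 6.1 | S6 |

Call a function of the observation and of some parameters *admissible* if it is smooth in the parameters and it, and each of its derivatives, is locally bounded by a constant times a power of $\Omega$. By Taylor's formula, $U,V,S$ are admissible. If $\psi$ is admissible, then $P_\xi\psi$ is smooth, and $\mathbb G_n\psi=O_*(1)$ by Rosenthal's inequality. We also use that a smooth function which is $O(t^j)$ equals $t^j$ times a smooth function.

## S1. Proof of Proposition 2.1

Move from $\xi$ to $\xi'$ by changing first $\lambda$, then $v$, then $c$. Since $r$ is odd, $v^{r-1}\ge0$ along the path. For admissible $\psi$ and small $|c-c'|$, integrating the scores gives
$$\begin{aligned}(P_{\xi'}-P_\xi)\psi={}&P_{c,0}\Big[\psi\Big\{(c'-c)U_c+\frac{v'^r-v^r}{r}V_c+v^k(\lambda'-\lambda)S_c\Big\}\Big]\\&+O\{(|v|+|v'|+|c-c'|)\,d(\xi,\xi')\}.\end{aligned}\tag{9}$$

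By (J) and compactness, finitely many truncated scores form a bounded vector $\phi$ such that $P_{c,0}[\phi\,(U_c,V_c,S_c)]$ has rank three for every $c\in\mathcal C$. By (9),
$$d(\xi,\xi')\le C|P_\xi\phi-P_{\xi'}\phi|\tag{10}$$
whenever $|v|$, $|v'|$ and $|c-c'|$ are small. By (G) and compactness, we can append finitely many indicators to $\phi$ so that $P_{c,0}\phi$ separates the remaining pairs $c,c'$. Then (10) holds on $\Xi_{\rm in}$ for small $\delta_0$.

Since $\phi$ is bounded, (10) gives $d\le Ch$. A measurable minimizer $\tilde\xi$ of $|\mathbb P_n\phi-P_{\xi'}\phi|$ over $\Xi_{\rm in}$ satisfies $d(\xi,\tilde\xi)\le2C|(\mathbb P_n-P_\xi)\phi|=O_*(t^k)$.

Finally, $|x-x'|^r\le2^{r-1}|x^r-x'^r|\le2^{r-1}\epsilon D$. Since $\tau/v$ is smooth,
$$|\tau(\xi)-\tau(\xi')|\le C(|c-c'|+|v-v'|+|v||\lambda-\lambda'|).$$
Together with $|\lambda-\lambda'|\le\min(C,D|x|^{-k})$, this gives (1). ∎

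## S2. Proofs of Propositions 3.1 and 3.2

### S2.1. The Gaussian problem

In this subsection $Y$ is normal, $\mathsf t=\tanh Y$ and $\mathsf s=\operatorname{sech}^2Y$. If $Y\sim N(q,q)$, its density is $e^y$ times an even function. Hence, for odd $g$,
$$\mathbb Eg(Y)=\mathbb E\{\mathsf t\,g(Y)\},\qquad \mathbb E\{Yg(Y)\}=q\,\mathbb E\{\mathsf t\,g(Y)+g'(Y)\},\tag{11}$$
where the second identity uses integration by parts. The same factorization and $\cosh y\le e^{y^2/2}$ give
$$m(q)=e^{-q/2}\,\mathbb E\operatorname{sech}(\sqrt qN),\qquad \frac{e^{-q/2}}{\sqrt{1+q}}\le m(q)\le e^{-q/2}.\tag{12}$$

**Proof of Proposition 3.1.** *Concavity.* Substitute $|N|=e^y$ in $\mathbb E\operatorname{sech}(e^{s/2}N)$. The integrand is then log-concave in $(s,y)$. Marginals of log-concave functions are log-concave [10], so $(d/ds)^2\log m(e^s)\le-e^s/2$. Thus $q^{1/k}m(q)$ has a unique maximum, and it is nondegenerate.

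*The case $q\le1$.* Take $Y\sim N(yq,q)$, so that $\varrho_q(y)=\mathbb E(\mathsf t-y)^2$. By (11), $\varrho_q(1)=m(q)$. Since $\tanh^2y\le1-e^{-y^2}$,
$$\varrho_q(0)\le1-3^{-1/2}<(2e)^{-1/2}\le m(q).$$
Differentiation and integration by parts give $\varrho_q'(y)=2\mathbb Eg(Y)$, where
$$g(Y)=\mathsf t\,\Big\{\Big(\frac{Y}{q\mathsf t}-1\Big)(1-q\mathsf s)-2q\mathsf s\Big\}.$$
The function $g$ is odd, and the expression in braces increases strictly to infinity on $(0,\infty)$. So $g$ changes sign at most once there, from negative to positive.

Now $\varrho_q'(y)$ is a positive multiple of $\int_0^\infty g(w)\sinh(yw)e^{-w^2/(2q)}dw$. For $y'>y>0$, the ratio $\sinh(y'w)/\sinh(yw)$ increases strictly in $w$. Therefore $\varrho_q'(y)\ge0$ implies $\varrho_q'(y')>0$. Together with $\varrho_q(0)<\varrho_q(1)$, this proves the claims for $q\le1$.

*The case $q\ge1$.* Put $q_0=1/m(1)-1$. For $q>1$, randomization splits an observation $W\sim N(y,1/q)$ into independent $W_1\sim N(y,1)$ and $W_2\sim N(y,1/(q-1))$. The rule
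$$\frac{(1+q_0)\tanh W_1+(q-1)W_2}{q+q_0}$$
has risk at most $1/(q+q_0)$. Averaging over the randomization and projecting onto $[-1,1]$ gives
$$\mathsf d_q(w)=\Pi_{[-1,1]}\frac{(1+q_0)\,\mathbb E\tanh(w+\sqrt{1-1/q}\,N)+(q-1)w}{q+q_0}.$$
This rule has no larger risk and equals $\tanh w$ at $q=1$.

Let $\varphi$ be the standard normal density. The Fourier transform of $\varphi\cdot\operatorname{sech}$ is a convolution of positive functions. Poisson summation therefore gives
$$\mathbb E\operatorname{sech}N\le\sum_{j\in\mathbb Z}\varphi(j)\operatorname{sech}j<0.7423 .$$
Hence $m(1)<0.451$ and $q_0>1.217$. For $q\ge1$, by (12),
$$\frac{q^{1/k}}{q+q_0}\le\frac1{2\sqrt{q_0}}<0.4533<\sqrt{3/8}\,e^{-0.3}\le0.6^{1/k}m(0.6).$$
The minimax risk on $|y|\le1$ is $R_G(2\sqrt q)/q$, and it is at least the two-point Bayes risk $m(q)$. The remaining claims follow. ∎

**Lemma S1 (The two quadratic coefficients).** *Let $q=q_k$ and let $Y$ have law $\frac12N(q,q)+\frac12N(-q,q)$. Then $-m(q)/m'(q)=kq$, $kqm(q)<1$, and*
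$$H=-\tfrac12\,\partial_y^2\{y^2m(qy^{2k})\}\big|_{y=1}>0,\qquad B=\mathbb E\{\rho(1-kq\mathsf s)+\mathsf t+kY\mathsf s\}^2>0 .$$
*If instead $q=q_s$, then $\mathbb E\{\mathsf s\,\chi_s(Y)\}=0$.*

**Proof.** Even functions have the same mean under the mixture as under $N(q,q)$. Put $m_j=\mathbb E\mathsf s^j$, so that $m_1=m$. Under $N(q,q)$ we have $\partial_q\mathbb Eg=\mathbb E(g'+g''/2)$. With (11), this gives
$$m'=-m_2,\qquad m''=6m_3-4m_2 .$$
The even part of $\chi_s$ is a multiple of $1-\mathsf s\,m/m_2$, which proves the last claim.

At $q_k$, stationarity gives $kqm_2=m$, so $kqm=m^2/m_2<1$. Differentiating twice gives the formula for $H$, and $H>0$ by nondegeneracy. Thus
$$H=2(k+1)m+8kqm-12k^2q^2m_3 .$$
By (11),
$$\mathbb E(Y\mathsf{ts})=q(2m_2-m),\qquad \mathbb E(Y\mathsf{ts}^2)=q(4m_3-3m_2),\qquad \mathbb E(Y^2\mathsf s^2)=qm_2-3q\,\mathbb E(Y\mathsf{ts}^2).$$
Hence
$$\mathbb E(\mathsf t+kY\mathsf s)^2=1+(k+3)m+7kqm-12k^2q^2m_3=H+1-kqm-(k-1)m .$$
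Also $\mathbb E(1-kq\mathsf s)^2=1-kqm$. The even and odd parts are orthogonal under the mixture, which gives $B$. ∎

### S2.2. Critical pairs

**Lemma S2 (Smooth functions of a mean).** *Let $X_i$ be i.i.d. centered vectors with covariance $\Sigma$ and bounded moments of every order. Let $\Psi$ be smooth, with each derivative of polynomial growth. For $N_\Sigma\sim N(0,\Sigma)$,*
$$\mathbb E\Psi\Big(n^{-1/2}\sum_iX_i\Big)=\mathbb E\Psi(N_\Sigma)+\frac1{6\sqrt n}\sum_{a,b,c}\mathbb E(X^aX^bX^c)\,\mathbb E\partial_{abc}\Psi(N_\Sigma)+O(1/n),$$
*uniformly given these bounds. If $\Sigma$ and $\Psi$ depend smoothly on a parameter, with all derivatives of $\Psi$ of polynomial growth, then so does $\mathbb E\Psi(N_\Sigma)$, even when $\Sigma$ is singular.*

**Proof.** Replace the summands by Gaussian vectors one at a time, and expand to fourth order. Step $i$ contributes
$$\tfrac16n^{-3/2}\sum\mathbb E(X^aX^bX^c)\,\mathbb E\partial_{abc}\Psi(Z_i)+O(n^{-2}),$$
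where $Z_i$ is the normalized sum of the other terms. A second replacement gives $\mathbb E\partial_{abc}\Psi(Z_i)=\mathbb E\partial_{abc}\Psi(N_\Sigma)+O(n^{-1/2})$. Smoothness follows by iterating the interpolation identity
$$\mathbb E\Psi(N_{\Sigma'})-\mathbb E\Psi(N_\Sigma)=\frac12\int_0^1\sum_{a,b}(\Sigma'-\Sigma)_{ab}\,\mathbb E\partial_{ab}\Psi(N_{\Sigma+y(\Sigma'-\Sigma)})\,dy .\qquad∎$$

**Proof of Proposition 3.2.** Parametrize the segment from $\xi_-$ to $\xi_+$ by $y\in[-1,1]$, and put $x_y=x+y\epsilon\eta_2$. Then $\partial_y\log p_y=t^k\phi_y$, where
$$\phi_y=\eta_1U+\eta_2x_y^{r-1}V+\tfrac12(\lambda_+-\lambda_-)x_y^kS .$$
Thus $\log(p_+/p_-)=2t^kf$, where $f=\frac12\int_{-1}^1\phi_y\,dy$ is admissible in $(\zeta,t)$. Also
$$Q=\int\Big(\frac12\int_{-1}^1\sqrt{p_y}\,\phi_y\,dy\Big)^2d\mu$$
is smooth. At $t=0$, $Q=P_{c,0}f^2$, and the minimizing $\eta$ gives $f=\frac12(\lambda_+-\lambda_-)x^kS_c^*$. The claims about $A$ follow from (J). This proves (3).

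Put $g=t^kf$. We have $P_\pm(1-e^{\mp g})=h^2/2$ and $P_\pm(1-e^{\mp g})^2=h^2$. Expand $\pm g$ to second order in $1-e^{\mp g}$. The remainder, multiplied by $p_\pm$, is at most $C|g|^3\max(p_+,p_-)$. Hence
$$\mu_\pm:=\mathbb E_\pm Y=t^{-k}P_\pm f=\pm Q+O(t^k),\qquad \operatorname{Var}_\pm Y=Q+O(t^k).\tag{13}$$
In particular, $\mu_\pm$ is smooth. By the central limit theorem and Le Cam's first lemma, the two sample laws are mutually contiguous.

The sample laws have densities $1\pm\tanh Y$ with respect to their average, and $\delta-\tau_\pm/t=A(\tanh Y\mp1)$. Expanding the squares gives the exact identities
$$\tfrac12(R_++R_-)=A^2\bar{\mathbb E}\operatorname{sech}^2Y+\bar{\mathbb E}\Delta^2,$$
$$R_+-R_-=-2A^2\bar{\mathbb E}(\tanh Y\operatorname{sech}^2Y)-4A\bar{\mathbb E}(\Delta\operatorname{sech}^2Y)+2\bar{\mathbb E}(\Delta^2\tanh Y).$$
The first integrand in the second line is odd, so (13) and Lemma S2 give (5).

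For (4), put $\mathfrak a=1-Q/(2n)$ and let $P_0$ have density $\sqrt{p_+p_-}/\mathfrak a$. Then $\bar{\mathbb E}\operatorname{sech}^2Y=\mathfrak a^n\,\mathbb E_0\operatorname{sech}Y$. Since $P_0\sinh g=0$ and $P_0\cosh g=1/\mathfrak a$, the variable $Y$ has mean $O(n^{-1/2})$ and variance $Q+O(1/n)$ under $P_0^{\otimes n}$. As $\operatorname{sech}$ is even, both the mean shift and the third-moment term in Lemma S2 contribute $O(1/n)$. By (12), $\bar{\mathbb E}\operatorname{sech}^2Y=m(Q)+O(1/n)$. ∎

## S3. Proof of Theorem 4.1(a)

### S3.1. Localization and the lower bound

By (G), choose $\delta_1<\delta_0$ so that $\{|v_\circ|\le\delta_1\}$ and $\{|v_\circ|\ge\delta_0\}$ give disjoint compact sets of laws. Pairs with one member in each set contribute an exponentially small amount to $\mathcal G_n$, as do pairs with $h^2>1$.

With $n'$ observations, the Bayes risk of an equally weighted pair is at least $\frac14(\tau-\tau')^2(1-h^2/2)^{2n'}$, by Cauchy–Schwarz. For $n'=\lfloor n/4\rfloor$ and $h^2\le1$, the last factor is at least $e^{-nh^2/2}\ge m(nh^2)$. By (G), pairs within $\{|v_\circ|\ge\delta_1\}$ therefore contribute $o(t^2)$.

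All other pairs lie in $\Xi_{\rm in}$, where (1) holds with $D\le C\sqrt n\,h$. By (12), if such a pair contributes at least a fixed multiple of $t^2$, then $D$, $|x|$ and $1/|x|$ are bounded. It is then a critical pair with $\zeta$ in a compact set.

By (3) and Proposition 3.1, $G\le K_kF(c)$ at $t=0$. When $L(c)>0$, equality holds exactly when $\lambda_\pm$ are the endpoints, $\eta$ minimizes $Q$, and $Q=q_k$. Every such point is a limit of feasible pairs: approach $c$ from the interior of $\mathcal C$ and use the endpoints of $\Lambda(c_\pm)$. Consequently, using (4),
$$t^{-2}\mathcal G_n\to\mathsf C_k,\qquad \mathcal R_n\ge\mathcal G_n-O(t^{2+2k}).\tag{14}$$

### S3.2. A first-order estimator

Put $q(c,x)=I(c)L(c)^2x^{2k}/4$.

**Lemma S3.** *There is an estimator $\hat\tau^\circ$ with $\hat\tau^\circ-\tau=O_*(t)$ on $\Xi_{\rm in}$ and the following property. Along any sequence in $\Xi_{\rm in}$ with $(c_n,v_n/t)\to(c,x)\in\mathcal C\times[-\infty,\infty]$,*
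$$\limsup t^{-2}\,\mathbb E(\hat\tau^\circ-\tau)^2\le\mathsf C_k .$$
*The inequality is strict unless $c$ maximizes $F$ and $q(c,x)=q_k$. The left side is zero if $|x|=\infty$.*

**Proof.** Write $\tilde\xi=\xi(\tilde c,\tilde v,\tilde\lambda)$ and $\tilde x=\tilde v/t$. Define
$$\tilde W=\tilde\lambda+\frac{(\mathbb P_n-P_{\tilde\xi})S^*_{\tilde c}}{I(\tilde c)\tilde v^k},\qquad \hat\tau^L=\tilde v\beta(\tilde c)\Big[\bar\lambda+\frac{L(\tilde c)}2\,\mathsf d_{q(\tilde c,\tilde x)}\Big\{\frac{2(\tilde W-\bar\lambda)}{L(\tilde c)}\Big\}\Big],$$
where $\bar\lambda$ is the midpoint of $\Lambda(\tilde c)$. Omit the second term in brackets if $\tilde vL(\tilde c)=0$.

Suppose that $0<|x|<\infty$. A second-order expansion in $\tilde c$ gives $\mathbb G_n(S^*_{\tilde c}-S^*_{c_n})=o_P(1)$. By (9) and the orthogonality of $S_c^*$ to $U_c,V_c$,
$$\tilde W-\lambda_n=\frac{\mathbb G_nS^*_{c_n}}{I(c)x^k}+o_P(1)\Rightarrow N\Big(0,\frac1{I(c)x^{2k}}\Big).$$
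The limiting law of $(\hat\tau^L-\tau)/t$, along any subsequence on which $\lambda_n$ converges, thus has second moment at most
$$4^{-1+1/k}F(c)\,q^{1/k}\max_{|y|\le1}\varrho_q(y),\qquad q=q(c,x).$$
If $x=0$ or $L(c)=0$, the normalized error tends to zero in probability.

By (1), the normalized risk of $\tau(\tilde\xi)$ has upper limit at most $C|x|^{2-2k}$. Choose $K$ with $CK^{2-2k}<\mathsf C_k$. Let $\omega:\mathbb R\to[0,1]$ be continuous, compactly supported and equal to one on $[-K,K]$. Set
$$\hat\tau^\circ=\omega(\tilde x)\hat\tau^L+\{1-\omega(\tilde x)\}\tau(\tilde\xi).$$
It differs from $\tau(\tilde\xi)$ by $O(t)$, so its error is $O_*(t)$ by (1). The weight converges in probability to $\omega(x)$. Convexity, uniform integrability and Proposition 3.1 prove the claims. ∎

### S3.3. Extension to the full parameter space

The two compact sets of laws in Section S3.1 are separated by the means of finitely many indicators. Hoeffding's inequality gives a test between them with exponentially small errors.

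If the test selects $\{|v_\circ|\le\delta_1\}$, use the estimator built for $\Xi_{\rm in}$. Otherwise use an estimator with risk $o(t^2)$ on $\{|v_\circ|\ge\delta_1\}$. Project onto $[-\sup|\tau|,\sup|\tau|]$.

On $\{|v_\circ|\le\delta_1\}$ this adds an exponentially small risk. Elsewhere the risk is $o(t^2)$, since both estimators have risk $o(t^2)$ when $\delta_1\le|v_\circ|\le\delta_0$. With (14) and Lemma S3, this proves (a). ∎

## S4. The hardest pair and proof of Theorem 4.1(d)

Assume (M) and fix the sign in $s_*=(c_*,\pm x_*)$. Let $\zeta_*$ be the corresponding maximizer of $G$ at $t=0$, with shift $\eta_*$. Let $\zeta_n$ maximize $G$ over feasible pairs in a small closed neighborhood of $\zeta_*$, and let $G_n^*$ be the maximal value. By Section S3.1, $\zeta_n\to\zeta_*$. For large $n$, $t^{-2}\mathcal G_n$ is the larger of the two values $G_n^*$ obtained from the two signs.

**Lemma S4 (Smooth enlargement).** *There are smooth functions $\lambda_\pm(c)$, depending smoothly on an auxiliary parameter $\alpha=\alpha_n$ in a compact set, with the following properties for large $n$.*

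1. *For $c\in\mathcal C$ in a fixed neighborhood of $c_*$, $\Lambda(c)\subset[\lambda_-(c),\lambda_+(c)]$.*
2. *The function $\tilde G(c,x,\eta)$, obtained by putting $\lambda_\pm=\lambda_\pm(c_\pm)$ in $G$, is uniformly strongly concave near $(s_*,\eta_*)$. Its unconstrained maximizer there is the pair $\zeta_n$.*

All constructions below are uniform for $\alpha$ near a given limit point of $\alpha_n$. Finitely many such neighborhoods cover the limit points, so we argue as if $\alpha_n\to\alpha_\infty$.

**Proof.** At $\zeta_*$ we have $\partial_{\lambda_+}G>0>\partial_{\lambda_-}G$. Hence $\zeta_n$ has $\lambda_+=u(c_+)$ and $\lambda_-=\ell(c_-)$. All active constraints can be relaxed strictly at once, by moving $\lambda_\pm$ inward and, at a boundary, moving $c$ slightly inward. The Karush–Kuhn–Tucker conditions therefore hold at $\zeta_n$.

Divide the multipliers attached to each member of the pair by $|\partial_{\lambda_\pm}G|$. The conditions then say that $\zeta_n$ lies on the curves below and is stationary for $\tilde G$.

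- At a smooth interior point, $\lambda_+=u$ and $\lambda_-=\ell$.
- At a corner, $\lambda_+=\alpha_+u_1+(1-\alpha_+)u_2$ and $\lambda_-=\alpha_-\ell_1+(1-\alpha_-)\ell_2$, with $\alpha_\pm\in[0,1]$.
- At a boundary, $\lambda_+=u+\alpha_+\iota$ and $\lambda_-=\ell-\alpha_-\iota$, with $\alpha_\pm\ge0$. Here $\iota$ is the affine function equal to $|c-c_*|$ on $\mathcal C$. Stationarity in $c$ bounds $\alpha_++\alpha_-$.

Property 1 holds in each case. Let $\tilde F$ be $F$ with $L=\lambda_+-\lambda_-$ at $\alpha_\infty$. Passing to the limit in the stationarity equations gives $\tilde F'(c_*)=0$. If $F$ is smooth and $F'(c_*)=0$, this forces $\tilde F=F$, so $\tilde F''(c_*)<0$.

In every other case, at least one of $\lambda_+-u$ and $\ell-\lambda_-$ is bounded below on $\mathcal C$, near $c_*$, by a positive multiple of $|c-c_*|$. Otherwise $\tilde F'(c_*)$ would equal $F'(c_*)$ or some $F'_{ij}(c_*)$, and these are nonzero.

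Suppose the bound holds for $\lambda_+-u$; the other case is symmetric. Since $\lambda_+(c_+)=u(c_+)$ at $\zeta_n$, we have $c_+=c_*$ there. Subtracting $K(c-c_*)^2$ from $\lambda_+$ thus preserves stationarity, and it preserves property 1 on a smaller neighborhood. For large $K$ it makes $\tilde F''(c_*)<0$.

By (3) and Proposition 3.1, the Hessian of $\tilde G$ at $(s_*,\eta_*)$ is now negative definite when $(t,\alpha)=(0,\alpha_\infty)$. Continuity gives strong concavity nearby, so the stationary point is the maximizer. ∎

**Proof of Theorem 4.1(d).** The preceding analysis of $\mathcal G_n$ holds for real $n$. The map $t\mapsto t^{-2}\mathcal G_n$ is continuous for $t>0$.

Classify $\zeta_n$ by the sign of $x$, by the branches of $\ell$ and $u$ on which it lies, and by which of $c_\pm$ equal $c_*$. Consider a class that occurs for arbitrarily small $t$.

- If neither of $c_\pm$ equals $c_*$, the pair is stationary in $(c,x,\eta)$. By (M), $F$ is then smooth with $F''(c_*)<0$.
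- If exactly one does, substitute $c=c_*\mp t^k\eta_1$. The pair is stationary in $(x,\eta)$.
- If both do, then $c=c_*$ and $\eta_1=0$. The pair is stationary in $(x,\eta_2)$.

In each case the Hessian in the free variables is negative definite at $t=0$. By the implicit function theorem, the critical value is smooth in $t$.

Thus $t^{-2}\mathcal G_n$ is a continuous selection from finitely many smooth functions. Two smooth functions with different Taylor series at zero differ for all small $t>0$. By connectedness, the functions selected for small $t$ share one Taylor series. ∎

## S5. Proof of Theorem 4.1(b) and (c)

By Lemma S4 and the implicit function theorem, the shift $\eta$ chosen in Section 4.2 is smooth in $(s,t)$. So are $A(s)$, $Q(s)$, $G(s)$, $\mu_\pm(s)$ and $z(s)$. They are also smooth in $\alpha$, which we suppress. The function $f=f_s$ from Section S2.2 is admissible, and
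$$f_s=\tfrac12L_sx^kS_c^*,\qquad Q(s)=q_s\qquad\text{at }t=0 .\tag{15}$$
Let $s_n=(c_n,x_n)$ maximize $G(s)$, so that $G(s_n)=G_n^*$. Put
$$\sigma^2=\frac1{Jx_*^{2r-2}},\qquad \bar B=\frac{\beta^2L^2}4B,\qquad \bar H=\frac{\beta^2L^2}4H,$$
so that $\kappa=\sigma^2(\bar B^{1/2}-\bar H^{1/2})_+^2$.

We shrink the neighborhood of $s_*$ finitely many times and extend functions by smooth cutoffs. Limits and $o(\cdot)$ terms refer to $(s,t,\alpha)\to(s_*,0,\alpha_\infty)$.

### S5.1. The effect of calibration

Under $P_{\pm,s}^{\otimes n}$, call a random variable *expandable* if it equals
$$\Psi(\mathbb G_n\phi,s,t)+O_*(t^{2k}),$$
where $\phi$ is a finite admissible vector and $\Psi$ is as in Lemma S2. Sums and products of expandable variables are expandable, as are smooth functions of them whose derivatives have polynomial growth. By Lemma S2, the mean of an expandable variable is a smooth function of $(s,t)$ plus $O(t^{2k})$.

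**Lemma S5 (Calibration).** *Write $\hat s=s+(t^kw_1,\epsilon w_2)$. Under $P_{\pm,s}^{\otimes n}$, the vector $w$ is expandable. The pair $(w_2,Y_s)$ converges in law to $N(0,\sigma^2)\otimes N(\pm q_k,q_k)$.*

**Proof.** Put $M(c)=P_{c,0}\psi$. Then $M_1'(c_*)>0$ and $M_2'(c_*)=0$. The left side of (7) is
$$M(c)+t^r\{r^{-1}x^rP_{c,0}(\psi V_c)+O(t)\}.$$
Apply the local diffeomorphism
$$\Theta(y)=\big(M_1^{-1}(y_1),\;y_2-M_2\{M_1^{-1}(y_1)\}\big),$$
which sends $M(c)$ to $(c,0)$. The left side of (7) becomes $(\Phi_1,t^r\Phi_2)$, where $\Phi$ is smooth in $(s,t)$ and $\Phi_1=c+O(t^r)$. At $t=0$ and $c=c_*$, $\Phi_2=Jx^r/r$.

So $\Phi(\cdot,t)$ has a smooth local inverse. The first component of that inverse is its first argument plus $t^r$ times a smooth function.

The right side of (7) differs from the left side at the true $s$ by
$$t^k\{\mathbb G_n\psi\pm\tfrac12t^{-k}(P_{+,s}-P_{-,s})\psi\}.$$
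The second term in braces is smooth. At $t=0$ it equals $\pm P_{c,0}(f_s\psi)$, which vanishes at $c_*$ by (15).

Except on an event of probability smaller than every power of $t$, equation (7) therefore has a unique local solution. Taylor expansion of $\Theta$ and $\Phi^{-1}$ shows that $w$ is expandable and that
$$w_2=\frac{\mathbb G_nV^*_{c_*}}{Jx_*^{r-1}}+o_P(1).$$
Since $V^*_{c_*}\perp S^*_{c_*}$, the central limit theorem completes the proof. ∎

The next lemma is where the optimal choice of $\eta$ is used.

**Lemma S6 (Moving the pair).** *Let $s'=s+(t^kw_1,\epsilon w_2)$ lie near $s_*$, with $w$ expandable, or deterministic and bounded. Under $P_{\pm,s}^{\otimes n}$,*
$$Y_{s'}=Y_s+\frac{\epsilon w_2}x(kY_s-\rho_s\nu_s)+O_*(t\epsilon),\qquad \delta_{s'}=\delta_s+\epsilon w_2\chi_s(Y_s)+O_*(t\epsilon).$$
*If $w$ is expandable, so are $Y_{s'}$ and $\delta_{s'}$.*

**Proof.** Let $\nabla=(\partial_c,t^{-r}\partial_x)$ act on functions of $s$, and put
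$$\Gamma_\pm(s,s')=P_{\pm,s}\big(f_{s'}\nabla\log p_{\pm,s}\big).$$
This function is smooth. Integrating along the segment $s_y=s+y(s'-s)$ gives the exact formula
$$Y_{s'}=\mathbb G_nf_{s'}+\mu_\pm(s')-\int_0^1w\cdot\Gamma_\pm(s_y,s')\,dy .\tag{16}$$
Expanding $\mathbb G_nf_{s'}$ about $s$ to order $3k$ leaves a remainder $O_*(\sqrt n\,\epsilon^{3k})=O_*(t^{2k})$. This proves expandability. By (13) and (15),
$$\mathbb G_n(f_{s'}-f_s)=\frac{k\epsilon w_2}x\mathbb G_nf_s+O_*(t\epsilon),\qquad \mu_\pm(s')-\mu_\pm(s)=\pm\frac{2kq_s\epsilon w_2}x+O_*(t\epsilon).\tag{17}$$

At $t=0$, $\nabla\log p_{\pm,s}=(U_c,x^{r-1}V_c)$. By (15), $\Gamma_\pm$ vanishes when $t=0$ and its two arguments have the same first coordinate. For such arguments, its derivatives in $x$ and $x'$ are therefore $O(t)$. Changing the second coordinates first, and then the first coordinates, gives
$$\Gamma_\pm(s_y,s')=\Gamma_\pm(s,s)+O(t\epsilon|w|).$$

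It remains to compute $\Gamma_\pm=\Gamma_\pm(s,s)$. We have $\nabla\log(p_+/p_-)=2(t^k\partial_cf_s,\epsilon\partial_xf_s)$, and $P_+-P_-$ is $O(t^k)$ on admissible functions. Hence
$$\Gamma_+-\Gamma_-=(0,\,2kq_s\epsilon/x)+O(t\epsilon).$$

For the sum, differentiate in $\eta$ at fixed $s$ and write $\partial_\eta\log p_\pm=\pm t^k\Sigma_\pm$. The chain rule gives $\nabla\log p_{\pm,s}=\{\mathrm{Id}+O(\epsilon)\}\Sigma_\pm$. Also $P_\pm(f_s\Sigma_\pm)=O(t)$ by (15). Therefore
$$\partial_\eta Q=t^{-k}\int(\sqrt{p_+}-\sqrt{p_-})(\sqrt{p_+}\,\Sigma_++\sqrt{p_-}\,\Sigma_-)\,d\mu=\Gamma_++\Gamma_-+O(t\epsilon).$$
Since $\eta$ maximizes $A^2m(Q)$,
$$\partial_\eta Q=-\frac{2m(Q)}{m'(Q)}\,\frac{\partial_\eta A}A=(0,\,2\rho_s\nu_s\epsilon/x)+O(t\epsilon).$$
Thus $\Gamma_\pm=(0,\,\epsilon(\rho_s\nu_s\pm kq_s)/x)+O(t\epsilon)$.

Insert this and (17) in (16), and use $Y_s=\mathbb G_nf_s\pm q_s+O(t)$. This gives the formula for $Y_{s'}$. At $t=0$,
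$$\delta_s=\tfrac12\beta(c)L_sx(\rho_s+\tanh Y_s).$$
Taylor's formula now gives the expansion of $\delta_{s'}$. ∎

### S5.2. Uniform attainment

Fix $a\in[0,1]$ with $a^2B<H$. Let $R_\pm(s)$ be the normalized risks of (8) at $\xi_\pm(s)$, and write $z=z(s)$.

**Step 1: equalizing the endpoint risks.** For any smooth $b$, the statistic $T$ is expandable by Lemmas S5 and S6. So $R_+(s)-R_-(s)$ is a smooth function of $(s,t)$ plus $O(t^{2k})$.

Since $\hat s-s=O_*(t)$, adding $t^jb_j(s)$ to $b$ changes this difference by $2t^jb_j(s)\Upsilon(s)+O(t^{j+1})$, where
$$\Upsilon(s)=\lim_{t\to0}\{\mathbb E_+(T-\tau_+/t)-\mathbb E_-(T-\tau_-/t)\}.$$
This includes $j=0$, because the terms $b_0(s)^2$ cancel. The function $\Upsilon$ is smooth and does not depend on $b$. At $s_*$ it equals $-2Am(q_k)\ne0$.

We can therefore choose smooth $b_0,\ldots,b_{2k-1}$ in turn, each cancelling one Taylor coefficient in $t$. With $b=\sum_jt^jb_j$ we get $R_+-R_-=O(t^{2k})$. By (4),
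$$R_\pm(s)=G(s)+\bar{\mathbb E}\Delta^2+O(t^{2k}),\qquad \Delta=T-\delta_s .\tag{18}$$

**Step 2: the offset is negligible.** Let $t\to0$ in (5) at fixed $s$. Then $\Delta$ converges in law to $-az\chi_s(Y)+b_0$, and $\chi_s$ is orthogonal to $\operatorname{sech}^2$ by Lemma S1. In the limit,
$$4Am(q_s)b_0=2\mathbb E\{(a^2z^2\chi_s^2-2az\chi_sb_0)\tanh Y\}.$$
So $b_0=O(z^2)$ at $t=0$. Since $b$ is smooth, its gradient in $s$ is $O(t+|z|)$. Also $z(\hat s)=z+\epsilon w_2+O_*(t^k)$. Lemma S6 now gives
$$\Delta=\{(1-a)\epsilon w_2-az\}\chi_s(Y_s)+b(s,t)+O_*(t\epsilon+\epsilon|z|).\tag{19}$$

Apply (5) again, at finite $n$, on the curve $z(s)=0$. There $b=O(t)$. By Lemma S5, $\bar{\mathbb E}\{w_2\chi_s(Y_s)\operatorname{sech}^2Y_s\}\to0$. Hence
$$\{4Am(q_k)+o(1)\}\,b=(1-a)\,o(\epsilon)+O(t\epsilon)$$
on this curve. The gradient bound extends this to
$$b(s,t)=(1-a)\,o(\epsilon)+O(t\epsilon)+o(|z|).\tag{20}$$

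**Step 3: the endpoint risks.** By (19), (20) and Lemmas S1 and S5,
$$\bar{\mathbb E}\Delta^2=\bar B\{(1-a)^2\sigma^2\epsilon^2+a^2z^2\}+o(\epsilon^2+z^2).$$
By Lemmas S1 and S4, for some $\gamma_0>0$,
$$G(s)\le G_n^*-\{\bar H+o(1)\}z^2-\gamma_0(c-c_n)^2 .$$
Fix $\varepsilon>0$. Since $a^2\bar B<\bar H$, (18) gives $\gamma_1>0$ such that, on a fixed neighborhood of $s_*$ and for large $n$,
$$R_\pm(s)\le G_n^*+e_n-\gamma_1|s-s_n|^2,\qquad e_n=\{\bar B(1-a)^2\sigma^2+\varepsilon\}\epsilon^2 .\tag{21}$$
If $B<H$ and $a=1$, then (19) and (20) show that $\Delta+z\chi_s(Y_s)$ has $L^2$ norm $O(t\epsilon)+o(|z|)$. In that case (21) holds with $e_n=Ct^2\epsilon^2$.

**Step 4: interior values of $\lambda$.** For $y\in[-1,1]$, put $c_y=c+yt^k\eta_1$ and
$$\xi_y(s)=\xi\Big(c_y,\;t(x+y\epsilon\eta_2),\;\tfrac{1+y}2\lambda_+(c_y)+\tfrac{1-y}2\lambda_-(c_y)\Big).$$
Every feasible parameter whose coordinates $(c,v/t)$ are near $s_*$ has this form. Indeed, Lemma S4 determines $y\in[-1,1]$, and $s$ then solves an equation that is a $C^1$-small perturbation of the identity.

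The one-observation score in $y$ is $t^k(f_s+t\phi)$ with $\phi$ admissible. Under $\xi_y(s)$, therefore, $Y_s-yq_k\Rightarrow N(0,q_k)$, and the sample score is $Y_s-yq_s+O_*(t)$.

The statistic $T$ is bounded. By (19), (20) and contiguity, $T-\delta_s\to0$ in probability, uniformly in $y$. Differentiating under the integral shows that the normalized risk, as a function of $y$, converges in $C^1[-1,1]$ to $(\beta Lx_*/2)^2\varrho_{q_k}$.

By Proposition 3.1, this limit is maximal only at $\pm1$ and has nonzero slope there. Hence, for $s$ near $s_*$ and large $n$, the risk is maximal at $y=\pm1$. The bound (21) thus holds for every $y$.

**Step 5: combining the regions.** Construct $T^+$ and $T^-$ near $(c_*,x_*)$ and $(c_*,-x_*)$. Let $\omega_\pm$ be continuous weights in $[0,1]$, equal to one near these points and with disjoint supports inside the neighborhoods where (21) holds. Evaluate them at $(\tilde c,\tilde x)$ and set
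$$\hat\tau=t\omega_+T^++t\omega_-T^-+(1-\omega_+-\omega_-)\hat\tau^\circ .$$
As in Lemma S3, its error is $O_*(t)$ on $\Xi_{\rm in}$.

Consider a parameter sequence for which $(c,v/t)$ converges in $\mathcal C\times[-\infty,\infty]$. If the limit is $(c_*,\pm x_*)$, then $\hat\tau=tT^\pm$ except with probability smaller than every power of $t$, and (21) applies.

For any other limit, the weights converge in probability. By (21) and Lemma S3, every candidate with positive limiting weight has normalized risk with upper limit below $\mathsf C_k$. By convexity and uniform integrability, so does $\hat\tau$.

The extension in Section S3.3 now gives
$$\sup_{\xi\in\Xi}\mathbb E_\xi(\hat\tau-\tau)^2\le\mathcal G_n+t^2e_n+O(t^{2+2k}).$$
With (14), the choice $a=1$ proves (c). Let $\varepsilon\downarrow0$ and $a\to\min(1,\sqrt{H/B})$ sufficiently slowly. Then $\bar B(1-a)^2\sigma^2\to\kappa$, which proves the upper bound in (b).

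### S5.3. The lower bound

Let $\pi$ be a finitely supported probability on $\mathbb R$. Draw $w$ from $\pi$, and then choose between $\xi_+(s_w)$ and $\xi_-(s_w)$ with equal probabilities, where
$$s_w=s_n+w\big(-\gamma(c_*)x_*^{r-1}t^k,\;\epsilon\big).$$

*Feasibility.* At a smooth interior maximum these parameters are feasible. Otherwise $\gamma(c_*)=0$, so $c_\pm(s_w)-c_\pm(s_n)=O(t^k\epsilon)$. If necessary, shift the first coordinate of $s_w$ by $O(t^k\epsilon)$ to put $c_\pm$ in $\mathcal C$. This affects none of the expansions below.

The values $\lambda_\pm(c_\pm)$ are then within $O(t^k\epsilon)$ of $\Lambda(c_\pm)$. Projecting them onto $\Lambda(c_\pm)$ changes $\tau/t$, and the sample law in total variation, by $O(t^k\epsilon)=o(\epsilon^2)$. Normalized estimators can be taken bounded, so we may ignore this projection.

*Bayes risk.* We have $G(s_w)=G_n^*-\bar H\epsilon^2w^2+o(\epsilon^2)$. Let $\mathcal L_w$ be the density of the mixture at $s_w$ with respect to the mixture at $s_n$, and put $Z_w=(\delta_{s_w}-\delta_{s_n})/\epsilon$. By (4), the normalized Bayes risk equals
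$$G_n^*+\epsilon^2\Big[\bar{\mathbb E}_{s_n}\min_{y\in\mathbb R}\sum_w\pi_w\mathcal L_w(y-Z_w)^2-\bar H\sum_w\pi_ww^2+o(1)\Big].$$

Lemma S6 gives $Z_w=w\chi_{s_n}(Y_{s_n})+o_P(1)$. For either sign, the one-observation score in $w$ is $t^k\{x_*^{r-1}V^*_{c_*}+o(1)\}$. By the log-likelihood expansion (13) and mutual contiguity,
$$\mathcal L_w=\exp\{wX/\sigma^2-w^2/(2\sigma^2)\}+o_P(1),$$
where $X$ is the variable $w_2$ of Lemma S5 at $s=s_n$. That lemma makes $X$ asymptotically $N(0,\sigma^2)$ and independent of $Y_{s_n}$.

The minimum over $y$ is a nonnegative function of $(\mathcal L_w,Z_w)_w$, continuous where the $\mathcal L_w$ are positive. Choose the sign of $x$ that gives the larger $G_n^*$. Fatou's lemma for weak convergence and Lemma S1 give
$$\liminf_{n\to\infty}\frac{\mathcal R_n-\mathcal G_n}{t^2\epsilon^2}\ge\bar B\,\mathfrak b(\pi)-\bar H\int w^2\,d\pi ,$$
where $\mathfrak b(\pi)$ is the Bayes risk for estimating $w$ from $N(w,\sigma^2)$.

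Let $\pi$ converge to $N(0,y\sigma^2)$, weakly and in second moment. The posterior variance and the marginal density converge pointwise. By Fatou's lemma, the lower bound becomes
$$\sigma^2\sup_{y\ge0}\Big\{\frac{\bar By}{1+y}-\bar Hy\Big\}=\sigma^2\big(\bar B^{1/2}-\bar H^{1/2}\big)_+^2=\kappa .$$
Since $t^2\epsilon^2=n^{-1+(r-1)/k}$, this completes the proof of Theorem 4.1. ∎

## S6. Proofs of Corollaries 5.1 and 6.1

### S6.1. The first correction

In both models we show that $P_\xi(SU)$ and $P_\xi(SV)$ are $O(v^2)$. Since also $k-r\ge2$, the integral formula for $\partial_\eta Q$ in Lemma S6 gives $\partial_\eta G=O(t^2)$ at $\eta=0$. Optimizing $\eta$ thus changes $G$ by $O(t^4)$. Replacing $\Lambda(c_\pm)$ by $\Lambda(c)$ changes it by $O(t^k)$.

It therefore suffices to consider the pairs $(c,v,\ell)$ and $(c,v,u)$. Suppose that, relative to their leading terms, $A^2$ and $Q$ carry the factors $1+\alpha_1v^2+O(v^3)$ and $1+\alpha_2v^2+O(v^3)$. Since $qm'/m=-1/k$ at $q_k$, perturbing the maximum gives
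$$g_1=0,\qquad g_2=\mathsf C_kx_*^2\,(\alpha_1-\alpha_2/k)\big|_{c=c_*}.\tag{22}$$

### S6.2. The logistic model

Put $\vartheta=a\theta/\sqrt c$, $Z_0=Z/\sqrt c$ and $g=\mathbb E(R\mid Z_0)$. The density is the $N(0,c)$ density of $Z$ multiplied by
$$\tfrac12(1+Rg)=\mathbb E_N\operatorname{expit}\{R\vartheta(Z_0+\sqrt{\lambda-1}\,N)\}.$$
Define
$$\varsigma(y)=\mathbb E\operatorname{sech}^2(\sqrt yN/2)=1-\frac y4+\frac{y^2}8-\frac{17y^3}{192}+O(y^4).$$
Let $\mathsf H_j$ denote the Hermite polynomials in $Z_0$. Gaussian integration by parts gives
$$v=\vartheta\,\varsigma(\lambda\vartheta^2),\qquad \mathbb E(g\mathsf H_3)=\vartheta^3\varsigma'(\lambda\vartheta^2).$$
Inverting the first relation yields
$$\theta=\frac{\lambda v+\lambda^2v^3/4}{\sqrt c}+O(v^5),\qquad \mathbb E(g\mathsf H_3)=-\frac{v^3}4+\frac{\lambda v^5}{16}-\frac{3\lambda^2v^7}{64}+O(v^9),\tag{23}$$
and, as in [13],
$$g=\frac v2\mathsf H_1-\frac{v^3}{24}\mathsf H_3+v^5\Big(\frac{\lambda}{96}\mathsf H_3+\frac{\mathsf H_5}{240}\Big)+O(v^7).$$

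*Conditions (S) and (J).* Every derivative of expit is bounded by a multiple of expit, and $\log\operatorname{expit}$ is 1-Lipschitz. So (S) holds with $\Omega=1+|Z|$. The null scores are
$$U_c=\mathsf H_2/(2c),\qquad V_c=R\mathsf H_1/2,\qquad S_c=R\mathsf H_3/96 .$$
They are orthogonal. This gives (J), $\gamma=0$ and the stated $I$ and $J$.

*Condition (G).* The law determines $c$ and $v$, and $v=0$ only if $\theta=0$. It is proved in [13, Sections S4.2 and S4.5] that, on each set $\{|v|\ge\delta\}$, $\theta$ is a Lipschitz function of the mean of a Hilbert-valued feature with bounded variance. Minimum distance estimation therefore has risk $O(1/n)$ there.

*Condition (M).* The upper endpoint is $u_1=c/a_-$ for $c\le a_-+e_+$, and $u_2=c/(c-e_+)$ for larger $c$. The lower endpoint is the maximum of $\ell_1=c/a_+$ and $\ell_2=c/(c-e_-)$.

Here $F\propto L^{8/5}/c$. For both $j$, the function $(u_1-\ell_j)/c$ is nondecreasing and $u_2-\ell_j$ is decreasing. Thus $F_{1j}'>0>F_{2j}'$ wherever the corresponding length is positive. Case 2 of (M) holds at $c_*=a_-+e_+$.

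*Coefficients.* Changing $v$ to $-v$ only changes the signs of $R$ and $\theta$. So $G$ is invariant under $(t,\eta_1)\mapsto(-t,-\eta_1)$. The critical values in Section S4 are then even in $t$, and the odd coefficients $g_j$ vanish.

Conditioning on $Z_0$ gives
$$P_\xi(SV)=v^{-5}\,\mathbb E\frac{\partial_\lambda g\,\partial_vg}{1-g^2},\qquad P_\xi(SU)=-\frac{v^{-5}}{2c}\,\mathbb E\frac{\partial_\lambda g\,Z_0g'}{1-g^2}.$$
Both are $O(v^2)$, because $\mathsf H_3\perp\mathsf H_1$.

By (23), $\alpha_1=(\ell+u)/2$. Using (23) and $\mathbb E(Z_0^2\mathsf H_3^2)=7\,\mathbb E\mathsf H_3^2$,
$$4h^2=\mathbb E\frac{(g_u-g_\ell)^2}{1-g_\ell^2}\{1+O(v^5)\}=\frac{L^2v^{10}}{1536}\Big[1+\Big\{\frac74-\frac{3(\ell+u)}2\Big\}v^2+O(v^4)\Big],$$
where $g_u$ and $g_\ell$ denote $g$ at the two endpoints. Now (22) and Theorem 4.1 prove Corollary 5.1. ∎

### S6.3. The network model

For an edge set $E$, let $\mathsf V(E)$ be its set of nonisolated vertices, and put
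$$\mathsf H_E=\prod_{e\in E}\frac{\mathsf A_e-c}{c(1-c)},$$
where $\mathsf A$ is the adjacency matrix. These products are orthogonal under $P_{c,0}$, with squared norms $\{c(1-c)\}^{-|E|}$. Expanding over edges and averaging over labels gives, as in [13, Section S6.1],
$$\frac{dP_{c,v,\lambda}}{dP_{c,0}}=\sum_Ev^{|E|}\lambda^{|E|-|\mathsf V(E)|}\mathsf H_E,\tag{24}$$
where the sum is over edge sets in which all degrees are even.

*Conditions.* The sample space is finite and the probabilities are positive, so (S) holds. The scores $U_c$, $V_c/3$ and $S_c$ are the sums of $\mathsf H_E$ over edges, triangles and bowties, respectively. A bowtie consists of two triangles sharing one vertex, and there are $15\binom M5$ of them. This gives (J), $\gamma=0$ and the stated $I$ and $J$.

The edge mean is $c$, and the centered triangle and bowtie moments are $v^3$ and $\lambda v^6$. They determine $c$ and $v$, and on $\{|v|\ge\delta\}$ the target is a Lipschitz function of them. This gives (G). Since $F\propto c(1-c)$, case 1 of (M) holds.

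*Coefficients.* The density (24) is $1+O(v^3)$, and its $\lambda$-dependent terms have at least six edges. Orthogonality then shows that $P_\xi(SU)$ and $P_\xi(SV)$ are $O(v^3)$. The target is exactly $2\lambda v$, so $\alpha_1=0$.

Two kinds of seven-edge terms depend on $\lambda$:

- the $10\binom M5$ copies of $K_5$ minus a triangle, with coefficient $\lambda^2v^7$;
- the $180\binom M6$ unions of a triangle and a four-cycle sharing one vertex, with coefficient $\lambda v^7$.

By orthogonality,
$$4h^2=I(c)L^2v^{12}\Big\{1+\frac{\frac23(\ell+u)^2+2(M-5)}{c(1-c)}\,v^2+O(v^3)\Big\}.$$
Now (22) and Theorem 4.1 prove Corollary 6.1. ∎
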